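# Without Refreshment, the Bouncy Particle Sampler Needs at Least Order $d^3$ Bounces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bouncy particle sampler is reducible on isotropic targets unless its velocity is refreshed. One might hope that anisotropy, or some randomness in the bounces, would make refreshment unnecessary. Yet Vanetti, Bouchard-Côté, Deligiannidis and Doucet observed a collapse of performance on a Gaussian target whose variances are all distinct. We ask how much mixing anisotropy actually supplies in dimension $d$. For well-conditioned targets with local interactions, we show that the log-density diffuses with variance $O(d^{-2})$ per bounce, so that mixing takes at least order $d^3$ bounces. We compute the diffusivity, and prove a Brownian limit for Gaussian targets with a continuous limiting spectrum. We also show that the forward event-chain bounces considered by those authors need at least order $d^2$ events per effective sample on Gaussian targets, whatever the condition number. An explicit version of this bound accounts for the observed collapse.

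**Keywords:** adiabatic invariant; bouncy particle sampler; integrable billiard; mixing time; piecewise-deterministic Markov process; randomized bounces.

## 1 Introduction

The bouncy particle sampler (BPS) [21, 6] moves along straight lines and reflects off the contours of the target at random times. On an isotropic target it conserves angular momentum, so the velocity is usually refreshed at the times of a Poisson process. With a suitable refreshment rate, order $d$ events suffice for relaxation on well-conditioned log-concave targets [14]. Several authors have proposed randomizing the bounces instead [11, 18, 25].

Vanetti et al. [24] introduced an autoregressive bounce interpolating between these proposals, and compared several bounces numerically. Without refreshment, every bounce they tested, except complete resampling, failed in high dimension. This happened even on a "funnel" Gaussian with no continuous symmetry. They conjectured that concentration of measure makes some randomized bounces behave like the deterministic one.

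Existing scaling results, surveyed in [3], do not measure this effect. For the standard Gaussian, the log-density of the BPS has a diffusion limit on the scale of $d$ events, whose coefficient vanishes with the refreshment rate [4]. For the same target, forward event-chain has such a limit without refreshment [22]. Single coordinates of the BPS follow Hamiltonian dynamics on the scale of $\sqrt d$ events [9], and $\sqrt d$ is a lower bound for a broad class of samplers [8]. In fixed dimension, deterministic limits without refreshment appear in [1, 5], and [5, Remark 2.2] notes a quantity conserved by one of them. To our knowledge, the rate at which anisotropy alone restores mixing in high dimension has not been studied.

We give two sets of results.

First, we treat Gaussian targets with arbitrary conditioning. A first integral of the billiard in an ellipsoid is almost conserved by any bounce that retains the tangential direction of the velocity. This forces at least order $d^2$ bounces per effective sample, for the very test function used in [24].

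Second, we treat well-conditioned targets that need not be Gaussian or of product form. We construct an approximate invariant which differs from the potential by $O(1)$. Under the BPS it diffuses at an explicit rate of order at most $d^{-2}$ per bounce, which gives the $d^3$ bound. The construction also covers the autoregressive bounce.

Several tools are classical: forward and backward martingales [15], perturbed test functions [20], and the use of conserved quantities to bound time averages [16]. The billiard integral is the Uhlenbeck integral; see [19, 23]. Our second invariant is modelled on the adiabatic invariant of nearly tangential billiard orbits [12, 17]. The main new step is a cancellation, Lemma 6, which controls its drift over $d^3$ bounces.

Section 2 sets out the processes and a criterion for slow evolution. Sections 3 and 4 state the results. The lower bounds are proved in Appendix A, and the diffusivity and Brownian limit in Appendix B.

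## 2 PD-MCMC without refreshment

### 2.1 The processes

Let $\pi=e^{-U}$ be a probability density on $\mathbb R^d$. Let $\psi$ be the standard normal law and $\rho=\pi\otimes\psi$. For $z=(x,v)$ write
$$g=\nabla U(x),\qquad H=\nabla^2U(x),\qquad w=|g|^2,\qquad y=\langle g,v\rangle,$$
and decompose
$$v=u+s_0\,g/|g|,\qquad u\perp g.$$
The *reflection* is the map $s_0\mapsto-s_0$. A function is called *even* or *odd* according to its behaviour under this map.

Put $y_\pm=\max(\pm y,0)$, $\Lambda=\rho(y_+)$ and $\rho_\pm=y_\pm\rho/\Lambda$. Under $\rho$, the variable $s_0$ is standard normal and independent of $(x,u)$. Under $\rho_\pm$, the independence persists, $\pm s_0$ has law $\chi(2)$, and $x$ has density proportional to $|g|\pi$. In all three cases, $u$ given $x$ is standard normal on $g^\perp$.

The process $z_t=(x_t,v_t)$ moves with constant velocity and bounces at rate $y_+$. A bounce applies a kernel $K$ and then the reflection.

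**(A1)** Conditions on $U$ and $K$

1. $U$ is smooth and $\Lambda<\infty$.
2. $K$ is a Markov kernel on $\{y>0\}$ that leaves $x$ unchanged.
3. $K$ is self-adjoint and positive semi-definite on $L^2(\rho_+)$.

Unless stated otherwise, $z_0\sim\rho$. We measure time by
$$n=\Lambda t,$$
the expected number of bounces in $[0,t]$ at stationarity. The $L^2$ norm of a random variable is written $\|\cdot\|$.

### 2.2 Existing bounces

The following kernels from [24, Section 2.3] satisfy (A1).

1. *BPS.* Here $K$ is the identity.
2. *Forward event-chain.* One version resamples $s_0\sim\chi(2)$. The other resamples $|u|\sim\chi(d-1)$ and keeps $u/|u|$. Both are orthogonal projections.
3. *Autoregressive bounce*, with parameters $p,\gamma\in[0,1]$. With probability $p$, it resamples $s_0$. Independently, it replaces $u$ by $\gamma u+\sqrt{1-\gamma^2}\,u^*$, where $u^*$ is standard normal on $g^\perp$.

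The choice $(p,\gamma)=(0,1)$ is the BPS, and $(1,0)$ is the complete resampling of [11].

### 2.3 Sufficient conditions for slow evolution

Let $D=v\cdot\nabla_x$. For even $k$, set
$$\mathcal E(k)=\langle k,(1-K)k\rangle_{\rho_+}=\tfrac12\iint\rho_+(\mathrm dz)K(z,\mathrm dz')\{k(z')-k(z)\}^2 .$$
Then $\mathcal E^{1/2}$ is a seminorm and $\mathcal E(k)\le\rho_+(k^2)$.

**(A2)** Conditions on $f$, $\beta$ and $e$

1. Along $\rho$-almost every line of flight, $f$ is $C^1$ and $Df=y\beta+e$.
2. The function $k=f-\beta$ is even.
3. $f,e\in L^2(\rho)$ and $\beta,k\in L^2(\rho_++\rho_-)$.

**Proposition 1.** *Under (A1), the process is non-explosive and preserves $\rho$. If (A2) also holds, then*
$$f(z_t)-f(z_0)=\int_0^te(z_{t'})\,\mathrm dt'+M^+_t-M^-_t.\tag{1}$$
*Here $M^+$ is a martingale, $M_t^\pm$ are centred, and*
$$\|M^\pm_t\|\le\sqrt n\,\{\rho_\pm(\beta^2)^{1/2}+\mathcal E(k)^{1/2}\},\tag{2}$$
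*with equality for the BPS. In particular $\rho(e)=0$. If $e=0$, then for every $\varphi\in L^2(\rho)$,*
$$\Big\|\frac1t\int_0^t\varphi(z_{t'})\,\mathrm dt'-\rho(\varphi)\Big\|\ \ge\ \frac{2|\mathrm{Cov}_\rho(\varphi,f)|}{2\,\mathrm{Var}_\rho(f)^{1/2}+\|M_t^+\|+\|M_t^-\|}.\tag{3}$$

## 3 Gaussian targets

### 3.1 A bound free of the condition number

Let $\pi=\mathcal N(0,\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2))$, with $d\ge2$ and $\sigma_1>\sigma_2\ge\dots\ge\sigma_d$. We leave aside the case $\sigma_1=\sigma_2$, where there is an exact rotational symmetry. Define
$$\Theta=1+\sum_{j=2}^d\frac{\sigma_1^2}{\sigma_1^2-\sigma_j^2}\ \ge\ d,\qquad \mathrm{err}(n)=\Big\|\frac1t\int_0^t\frac{x_{t',1}^2}{\sigma_1^2}\,\mathrm dt'-1\Big\| .$$
The effective sample size of this estimator is $2/\mathrm{err}(n)^2$.

**Theorem 2.** *Assume (A1). There are absolute constants $c>0$ and $d_0$ such that the following hold for all $n>0$.*

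*(a) If $K$ leaves $u$ unchanged, then*
$$\mathrm{err}(n)\ge\frac1{4+6\sqrt n/\Theta}.$$

*(b) If $K$ leaves $u/|u|$ unchanged and $d\ge d_0$, then $\mathrm{err}(n)^2\ge c/(1+n/d^2)$.*

*(c) For the autoregressive bounce, $\mathrm{err}(n)^2\ge c/\{1+n/\Theta^2+n(1-\gamma)\}$.*

### 3.2 The funnel experiment

In [24, Section 6.3], the standard deviations are $1,(d-1)/d,\dots,1/d$. Hence
$$\Theta=\frac12+\frac d2\sum_{j=1}^{2d-1}\frac1j\sim\frac{d\log d}2 .$$
The largest experiment there has $d=128$ and $2^{14}$ events. For this dimension $\Theta>384$, so part (a) gives
$$\mathrm{err}(n)>1/6\qquad\text{for all }n\le2^{14}.$$
By comparison, $2^{14}$ independent samples give an error of about $0.011$.

The bound is the same whether or not $s_0$ is resampled. In this sense it confirms the conjecture of [24]: the randomized bounce suffers from the same obstruction as the deterministic one.

## 4 Targets with local interactions

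### 4.1 An approximate invariant

**(A3)** Conditions on $U$

1. $U$ is smooth and $H\succeq\alpha\,\mathrm{Id}$ for some $\alpha>0$.
2. In some orthonormal basis, for every $k\ge2$,
$$\max_{i_1}\sum_{i_2,\dots,i_k}\|\partial_{i_1}\cdots\partial_{i_k}U\|_\infty\le L_k .$$

These conditions hold uniformly in $d$ for Gaussians whose precision matrices have spectrum in a fixed compact subset of $(0,\infty)$. They also hold for strongly log-concave graphical models of bounded degree whose factors have uniformly bounded derivatives of each order $k\ge2$. In this section, $c$, $C$ and $d_0$ depend only on $\alpha$ and finitely many $L_k$.

Set $q=\langle u,Hu\rangle$ and
$$I(x,v)=U(x)-\frac{y^2}{2q}+\frac12\log\frac{w^2}{d\,q}.$$
The first two terms approximate the minimum of $U$ along the current line. We shall see that $\|I-U\|\le C$, whereas $U$ has standard deviation of order $\sqrt d$.

**Theorem 3.** *Assume (A3) and $d\ge d_0$. Consider the autoregressive bounce, and put*
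$$\delta=p+\frac{1-\gamma}d+\frac1{d^2}.$$
*For all $t\ge0$,*
$$\|I(z_t)-I(z_0)\|^2\le C(d^{-2}+n\delta),\qquad \|U(x_t)-U(x_0)\|^2\le C(1+n\delta).\tag{4}$$
*Moreover, there is an initial law, with density at most $2$ with respect to $\rho$, for which*
$$\|\mathrm{Law}(x_t)-\pi\|_{\mathrm{TV}}\ge\tfrac14\qquad\text{whenever } n\le c\,d/\delta .$$
*For the BPS, this range is $n\le c\,d^3$.*

### 4.2 The diffusivity of the BPS

The rate $d^{-2}$ in (4) is sharp. Define
$$\kappa_d=\frac{2}{\rho(w)^3}\,\rho\Big[\big(6\langle Hg,u\rangle-\nabla^3U[u,u,u]\big)^2\Big].$$

**Theorem 4.** *Consider the BPS without refreshment.*

*(a) Under (A3) and for $d\ge d_0$, we have $\kappa_d\le Cd^{-2}$ and*
$$\Big|\,\|I(z_t)-I(z_0)\|-\sqrt{n\kappa_d}\,\Big|\le C\Big(\frac1d+\frac n{d^2}\Big).$$

*(b) Let the targets be Gaussian, with precision matrices whose spectra lie in $[a_-,a_+]\subset(0,\infty)$. Suppose the empirical spectral laws converge to a law whose density is bounded away from zero on $[a_-,a_+]$. Let $\mu_j$ be the moments of this limit, and put $t_d(\tau)=\tau d^2/\Lambda$. Then*
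$$\tau\mapsto I(z_{t_d(\tau)})-I(z_0)$$
*converges, in finite-dimensional distributions and second moments, to a Brownian motion with variance parameter*
$$\kappa=\frac{72(\mu_1\mu_3-\mu_2^2)}{\mu_1^4}>0 .$$

In (b), it follows that $\|U(x_t)-U(x_0)\|=\sqrt{\kappa\tau}+O(1)$ as $d\to\infty$, with a limiting error bounded uniformly in $\tau$. So the slope in (4) is also sharp for $U$ itself.

The diffusivity has exact order $d^{-2}$ for non-Gaussian products $U=\sum_i\phi(x_i)$ satisfying (A3) as well. Indeed, projecting on the third Hermite chaos of $u$ bounds the expectation in $\kappa_d$ below by $6\{d\,\pi(\phi'''(x_1)^2)-3L_3^2\}$.

## 5 Discussion

Under (A3), switching off refreshment costs the BPS a factor of at least $d^2$, however asymmetric the target is.

For the autoregressive bounce, the two parameters address different obstructions. Mixing in $O(d)$ bounces requires $p$ to stay bounded away from zero, by Theorem 3. One effective sample per $O(d)$ bounces on a Gaussian requires $1-\gamma\gtrsim1/d$, by Theorem 2(c). Likewise, the occasional rotations of the tangential velocity in [18] are needed even when the target has no symmetry.

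We have not proved upper bounds on mixing times, and none can hold under (A3) alone, since it includes reducible cases. Theorem 4(b) establishes the diffusive law on the scale of $d^2$ bounces. Whether it persists up to the scale $d^3$ remains open. We also do not claim that the exponent in Theorem 2 is optimal.

## A Proofs of the lower bounds

### A.1 Proof of Proposition 1

**Time reversal.** This step is standard; compare [2]. Let $Q$ be $K$ followed by the reflection, and let $Q^*$ be the reflection followed by $K$. By (A1),
$$\rho_+(\mathrm dz)Q(z,\mathrm dz')=\rho_-(\mathrm dz')Q^*(z',\mathrm dz).$$
Free flight preserves $\mathrm dx\,\psi(\mathrm dv)$. Along a flight from $x$ to $x'$,
$$\pi(x)e^{-\int y_+}=\pi(x')e^{-\int y_-}.$$

Apply these identities successively to a path with finitely many bounces in $[0,t]$. The reversed path has the weight given to it by the process which starts from $\rho$, moves with velocity $-v$, and jumps at rate $y_-$ according to $Q^*$.

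In particular, on the event of no explosion, the law of $z_t$ is at most $\rho$. The expected number of bounces is therefore at most $\Lambda t$. This excludes explosion and gives invariance.

**Decomposition.** Every flight contains a rational time, so almost surely (A2).1 holds on all flights. Let $h=(1+K)^{-1}k$ on $\{y>0\}$, and extend $h$ and $Kh$ evenly. Summing over bounce times $T\le t$, set
$$M_t^+=\int_0^ty_+\beta\,\mathrm dt'-\sum_T\beta(z_{T-})+\sum_T\{h(z_T)-Kh(z_{T-})\},$$
$$M_t^-=\int_0^ty_-\beta\,\mathrm dt'-\sum_T\beta(z_T)+\sum_T\{h(z_{T-})-Kh(z_T)\}.$$
Since $f=\beta+h+Kh$, identity (1) follows.

The first two terms of $M^+$ form a martingale with variance $n\rho_+(\beta^2)$. The last term is a martingale with variance
$$n\langle h,(1-K^2)h\rangle_{\rho_+}=n\langle k,(1-K)(1+K)^{-1}k\rangle_{\rho_+}\le n\mathcal E(k).$$
It vanishes for the BPS. The same statements hold for $M^-$ in reversed time, which proves (2).

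**Time averages.** Let $e=0$, and centre $f$ and $\varphi$. Fix $t'\in[0,t]$. Given $z_{t'}$, both $M_t^+-M_{t'}^+$ and $M_{t'}^-$ have mean zero. Applying (1) on $[0,t']$ and on $[t',t]$ gives
$$\mathbb E\big[\varphi(z_{t'})\{M_t^++M_t^-+f(z_0)+f(z_t)\}\big]=2\rho(\varphi f).$$
Average over $t'$ and apply the Cauchy–Schwarz inequality to obtain (3). ∎

### A.2 Proof of Theorem 2

Let $\xi_i=x_i/\sigma_i$, and consider the quadratic form in $v$
$$k(x,v)=|\xi|^2v_1^2+\sum_{j\ge2}\frac{(x_1v_j-x_jv_1)^2}{\sigma_1^2-\sigma_j^2}.$$
We have $x_1g_j-x_jg_1=(\sigma_1^2-\sigma_j^2)g_1g_j$. The associated bilinear form therefore satisfies
$$k[v,g]=|\xi|^2v_1g_1+g_1(x_1y-|\xi|^2v_1)=\xi_1^2\,y .$$
It follows that
$$k(x,v)=k(x,u)+s_0^2\xi_1^2,\tag{5}$$
so $k$ is even. Also $Dk=2yv_1^2$. Thus (A2) holds with
$$f=k+2v_1^2,\qquad\beta=2v_1^2,\qquad e=0.$$

Integrating out $v$ gives $\mathrm{Cov}(\xi_1^2,f)=2\Theta$. For $0\le a\le1$,
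$$\mathrm{Var}\{(\xi_1v_j-a\xi_jv_1)^2\}=8+4a^2+8a^4\le20,$$
while
$$\mathrm{Var}\{(|\xi|^2+2)v_1^2\}=2(d+2)^2+6d\le11d^2 .$$
Hence $\mathrm{Var}(f)^{1/2}\le8\Theta$.

**(a)** Put $a=g_1/|g|$. Under $\rho_\pm$ we have $\mathbb E(v_1^4\mid x)=3+6a^2-a^4\le8$. So $\rho_\pm(\beta^2)\le32$.

The ratio $|g|/|\xi_1|$ is nonincreasing in $|\xi_1|$. Under $\rho_+$, the variable $|\xi_1|$ is therefore stochastically dominated by $\chi(2)$, and $\rho_+(\xi_1^4)\le8$. By (5),
$$\mathcal E(k)=\mathcal E\big((s_0^2-2)\xi_1^2\big)\le4\rho_+(\xi_1^4)\le32 .$$
Thus $\|M_t^\pm\|\le12\sqrt n$, and (3) gives the claim.

For the other two parts, note that $\pi(w^2)\le3\pi(w)^2$. Hölder's inequality then gives $\pi(w)\le3\pi(|g|)^2$. So the densities $y_\pm/\Lambda$ are bounded in $L^2(\rho)$ by an absolute constant. Each fixed $L^j$ norm of $k$, under $\rho$ or $\rho_\pm$, is consequently at most $C_j\Theta$.

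**(b)** Multiply $f$, $\beta$ and $k$ by $d/|v|^2$. This factor is even and constant in flight, so (A2) still holds. The covariance with $\xi_1^2$ is unchanged, because $f$ is a quadratic form in $v$. For $d\ge d_0$, the new $f$ has norm at most $C\Theta$, and the new $\beta$ has $L^2(\rho_\pm)$ norms at most $C$.

With $\hat u=u/|u|$, equation (5) gives
$$\frac{k(x,v)}{|v|^2}=k(x,\hat u)+\frac{s_0^2}{|v|^2}\{\xi_1^2-k(x,\hat u)\}.$$
The first term is unchanged by $K$, and $0\le k(x,\hat u)\le k(x,v)/|u|^2$. Hence $\mathcal E(dk/|v|^2)^{1/2}\le C\Theta/d$. Now apply (3).

**(c)** The autoregressive update multiplies centred quadratic forms in $u$ by $\gamma^2$. So
$$\mathcal E(k(x,u))\le(1-\gamma^2)\rho_+(k^2)\le C(1-\gamma)\Theta^2 .$$
As in (a), $\mathcal E(s_0^2\xi_1^2)\le32$. Combine (5), (2) and (3). ∎

### A.3 Preliminary calculations

Assume (A3) and put $\epsilon=d^{-1/2}$. We write $F=O(\epsilon^a)$ if, for each $j$, we have $\|F\|_{L^j(\rho)}\le C_j\epsilon^a$ once $d\ge d_j$. Each conclusion uses only finitely many values of $j$.

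**Coordinates.** Define
$$b=\langle Hg,u\rangle,\qquad r=\langle Hg,g\rangle,\qquad m=\nabla^3U[u,u,u],$$
$$\theta=\frac qw,\qquad\eta=\frac yw,\qquad s=\frac y{\sqrt q},\qquad\ell=\log\frac{w^2}{d\,q}.$$
Then $I=U-s^2/2+\ell/2$. These functions are smooth away from $\{g=0\}\cup\{u=0\}$. The states whose lines meet that set are described by at most $d+2$ parameters, so they form a null set for $d\ge3$.

In flight, $v=u+\eta g$ is constant. Differentiation gives $D\eta=\theta-\eta^2r/w$. On functions of $(x,u)$, it gives $D=\mathcal X+\eta\mathcal G+\eta^2\mathcal Y$, where
$$\mathcal X=u\cdot\nabla_x-\theta g\cdot\nabla_u,\qquad\mathcal G=g\cdot\nabla_x-Hu\cdot\nabla_u,\qquad\mathcal Y=\Big(\frac rwg-Hg\Big)\cdot\nabla_u .$$
Since $s=\eta w/\sqrt q$, on functions of $(x,u,s)$ we obtain
$$D=\sqrt q\,\partial_s+D_0+\eta D_1+\eta^2D_2 .$$
Here, with $\Gamma=\frac12\mathcal G\ell-r/w$,
$$D_0=\mathcal X+\tfrac12(\mathcal X\ell)s\partial_s,\qquad D_1=\mathcal G+\Gamma s\partial_s,\qquad D_2=\mathcal Y+\tfrac12(\mathcal Y\ell)s\partial_s .$$

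Let $\mathcal T=\partial_s-s$. Define linear maps $f\mapsto e(f)$ and $f\mapsto\beta(f)$ by
$$\begin{aligned}f\text{ even}:&\quad e(f)=(D_0+\eta^2D_2)f,&\beta(f)&=s^{-1}\partial_sf+w^{-1}D_1f,\\ f\text{ odd}:&\quad e(f)=\sqrt q\,\mathcal Tf+\eta D_1f,&\beta(f)&=f+y^{-1}(D_0+\eta^2D_2)f .\end{aligned}\tag{6}$$
In both cases $Df=y\beta(f)+e(f)$, and $f-\beta(f)$ is even.

Let $P$ be even, continuous and of polynomial growth, with standard normal mean $\bar P$. Set
$$\hat P(s)=e^{s^2/2}\int_0^s\{P(a)-\bar P\}e^{-a^2/2}\,\mathrm da .$$
This function is odd and solves $\mathcal T\hat P=P-\bar P$. The integral over $(0,\infty)$ vanishes, so $\hat P(s)/s$ and $\hat P'(s)$ have polynomial growth.

**Concentration.** Take a finite tree with at least one edge. Put $g$ or $u$ at each leaf and $\nabla^kU$ at each vertex of degree $k\ge2$, and contract along the edges. We call the result a *tree function*. Examples are $w,q,b,r,m$.

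Let $\mathcal A$ be the algebra generated by:

- the tree functions divided by $d$;
- the real powers and logarithms of $w/d$ and $q/d$.

Its coefficients are deterministic and bounded uniformly in $d$.

**Lemma 5.** *The algebra $\mathcal A$ is stable under $\mathcal X$, $\mathcal G$ and $\mathcal Y$. Every $A\in\mathcal A$ satisfies*
$$A=O(1),\qquad A-\rho(A)=O(\epsilon),\qquad\mathcal XA=O(\epsilon).$$
*Moreover $\theta=1+O(\epsilon)$, $s=s_0+O(\epsilon)$ and $\Lambda\asymp\sqrt d$. All bounds $O(\cdot)$ remain valid under $\rho_\pm$.*

*Proof.* Each operator either attaches a leaf to a tree or replaces a leaf $u$ by $g$, $Hu$ or $Hg$, with a coefficient in $\mathcal A$. This gives stability.

We next bound negative moments. Translate so that $U$ is minimal at $0$. For $d>2j$, integration by parts gives
$$(d-2j)\,\pi(|x|^{-2j})=\pi(\langle x,g\rangle|x|^{-2j})\le L_2\,\pi(|x|^{2-2j}).$$
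We have $w\ge\alpha^2|x|^2$ and $q\ge\alpha|u|^2$, with $|u|^2\sim\chi^2(d-1)$. So $d/w$ and $d/q$ are $O(1)$, and $\eta=s_0/\sqrt w=O(\epsilon)$.

Call a random vector *tame* if its coordinates, in the basis of (A3), are uniformly $O(1)$. The vector $v$ is tame. So is $g$, because
$$\pi(g_i^{2j})=(2j-1)\pi(g_i^{2j-2}H_{ii}).$$
By (A3).2 and the inequalities of Minkowski and Hölder, contracting $\nabla^kU$ with $k-1$ tame vectors gives a tame vector.

Now let $F$ be a tree function with $v$ in place of $u$. Cutting an edge expresses $F$ as the inner product of two tame vectors, so $F=O(d)$. Its gradients in $x$ and $v$ are finite sums of tame vectors, so $|\nabla F|=O(\sqrt d)$.

The measure $\rho$ satisfies the Poincaré inequality with constant $\max(1,1/\alpha)$ [7]. Applying it to powers of $F-\rho(F)$ gives
$$\|F-\rho(F)\|_{L^j}\le C_j\|\nabla F\|_{L^j}\le C_j'\sqrt d .$$
Replacing $v$ by $u=v-\eta g$ changes $F$ by $O(\sqrt d)$, by multilinearity. This proves the first two bounds for tree functions. They extend to powers and logarithms by the mean value theorem, and to products by Hölder's inequality.

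Since $\rho(\langle v,Hv\rangle)=\pi(\mathrm{tr}\,H)=\pi(w)$, we get $\theta=1+O(\epsilon)$. Hence $s=s_0/\sqrt\theta=s_0+O(\epsilon)$. Next, $\Lambda$ is a constant multiple of $\pi(\sqrt w)$, so $\Lambda\asymp\sqrt d$ and $y_\pm/\Lambda=O(1)$. This transfers the bounds to $\rho_\pm$.

Finally, Proposition 1 gives $0=\rho(e(A))=\rho(\mathcal XA)+O(\epsilon^2)$. Since $\mathcal XA\in\mathcal A$, it follows that $\mathcal XA=O(\epsilon)$. ∎

Lemma 5 also supplies the integrability required by (A2) for all the functions used below.

**Lemma 6.** *We have $\mathcal X\ell=6b/w-m/q$ and*
$$\mathcal G\mathcal X\ell+2\theta\,\mathcal Y\ell=\mathcal X\mathcal G\ell-(\mathcal G\ell)\,\mathcal X\log w .$$

*Proof.* Put $\omega=\langle Hg,Hu\rangle$. Direct differentiation gives
$$\mathcal Xw=2b,\qquad\mathcal Gw=2r,\qquad\mathcal Yw=0,$$
$$\mathcal Xq=m-2\theta b,\qquad\mathcal Gq=\nabla^3U[g,u,u]-2|Hu|^2,\qquad\mathcal Yq=2rb/w-2\omega .$$
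The first claim follows. So does
$$2\theta\,\mathcal Y\ell=\frac{4\omega}w-\frac{4rb}{w^2}.$$

Differentiating again, $\mathcal G\mathcal Xw=2\nabla^3U[g,g,u]=\mathcal X\mathcal Gw-4\omega$. With
$$S=\nabla^4U[g,u,u,u]-3\nabla^3U[Hu,u,u]-2\theta\nabla^3U[g,g,u],$$
we also have $\mathcal G\mathcal Xq=S-2b\,\mathcal G\theta$ and $\mathcal X\mathcal Gq=S+4\theta\omega$. A commutator of vector fields is a derivation, so
$$[\mathcal G,\mathcal X]\ell=-\frac{8\omega}w+\frac{2b\,\mathcal G\theta+4\theta\omega}q=-\frac{4\omega}w+\frac{2b}w\,\mathcal G\log\theta .$$
On adding $2\theta\,\mathcal Y\ell$, the terms in $\omega$ cancel. What remains is
$$\frac{2b}w(\mathcal G\log\theta-\mathcal G\log w)=-(\mathcal G\ell)\,\mathcal X\log w.\qquad∎$$

### A.4 Proof of Theorem 3

**First corrector.** We have $\mathcal XU=\mathcal YU=0$ and $\mathcal GU=w$. By (6),
$$e(I)=\tfrac12(1-s^2)(\mathcal X\ell+\eta^2\mathcal Y\ell),\qquad\beta(I)=\frac{\frac12\mathcal G\ell-\Gamma s^2}w=O(\epsilon^2).$$
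Let
$$B=\frac{\mathcal X\ell}{2\sqrt q},\qquad f_1=-sB .$$
Then $B\in\epsilon\mathcal A$, and Lemma 5 shows that $B$ and $\mathcal XB$ are $O(\epsilon^2)$. Hence $\beta(f_1)=-sB+O(\epsilon^3)$. Using $\mathcal Ts=1-s^2$, we get the exact identity
$$e(I+f_1)=\frac1{2w}\Big\{\theta(s^2-s^4)\mathcal Y\ell-s^2\mathcal G\mathcal X\ell+s^2\big(\tfrac12\mathcal G\log q-\Gamma\big)\mathcal X\ell\Big\}.$$
Write this as
$$e(I+f_1)=\bar e+\epsilon^2\{(s^2-1)A+(s^4-3)A'\},$$
where $A,A'\in\mathcal A$ and $\bar e$ does not depend on $s$.

**Second and third correctors.** By Lemma 6,
$$\bar e=\frac1{2w}\Big\{-\mathcal X\mathcal G\ell+(\mathcal G\ell)\mathcal X\log\frac wd+\big(\tfrac12\mathcal G\log q-\Gamma\big)\mathcal X\ell\Big\}=\epsilon^2\sum_{i=1}^3A_i\,\mathcal XF_i,$$
with $A_i,F_i\in\mathcal A$. Define
$$f_2=-\epsilon^2\sum_{i=1}^3\rho(A_i)F_i,\qquad f_3=\frac{\epsilon^2}{\sqrt q}\{sA+(s^3+3s)A'\}.$$
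By Lemma 5,
$$\bar e+e(f_2)=\epsilon^2\sum_{i=1}^3\{A_i-\rho(A_i)\}\mathcal XF_i+\eta^2\mathcal Yf_2=O(\epsilon^4).$$
Since $\mathcal T(s^3+3s)=3-s^4$, the term $\sqrt q\,\mathcal Tf_3$ cancels $e(I+f_1)-\bar e$. The other term of $e(f_3)$ is $\eta D_1f_3=O(\epsilon^4)$. Both $\beta(f_2)$ and $\beta(f_3)$ are $O(\epsilon^3)$.

Altogether, $f=I+f_1+f_2+f_3$ satisfies
$$f=I+O(\epsilon^2),\qquad e(f)=O(\epsilon^4),\qquad\beta(f)=\beta(I)-sB+O(\epsilon^3)=O(\epsilon^2).\tag{7}$$

**Effect of the bounce.** By (7), $k=f-\beta(f)=I+O(\epsilon^2)$. Let primes denote values after applying $K$, starting from $\rho_+$. Then
$$I'-I=-\frac{y'^2-y^2}{2q'}-\frac{y^2}2\Big(\frac1{q'}-\frac1q\Big)-\frac12\log\frac{q'}q .$$
The first term vanishes unless $s_0$ is resampled, and has second moment at most $Cp$. For the other two, use
$$q'-q=(1-\gamma^2)(\langle u^*,Hu^*\rangle-q)+2\gamma\sqrt{1-\gamma^2}\,\langle u,Hu^*\rangle .$$
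Given $x$, both terms are centred Gaussian quadratic forms. So $q'-q=\sqrt{1-\gamma}\,O(\sqrt d)$. It follows that $\mathcal E(k)\le C\delta$.

Since $t\asymp n\epsilon$, Proposition 1 gives
$$\|I(z_t)-I(z_0)\|\le C\big(\epsilon^2+\sqrt{n\delta}+n\epsilon^5\big).$$
If $n\le d^3$, then $n\epsilon^5\le\sqrt n\,\epsilon^2\le\sqrt{n\delta}$. If $n>d^3$, use instead $\mathrm{Var}(I)\le Cd\le Cn\delta$, which follows from the Poincaré inequality for $U$ and from $I-U=O(1)$. This proves both bounds in (4).

**Total variation.** With the minimum of $U$ at $0$, integration by parts gives
$$\mathrm{Cov}(U,\langle x,g\rangle)=d,\qquad\mathrm{Var}\langle x,g\rangle=d+\pi(\langle x,Hx\rangle)\le(1+L_2/\alpha)d .$$
Hence $\mathrm{Var}(U)\ge cd$.

Add an independent standard exponential variable to $U$. The sum has density $a\mapsto e^{-a}\,\mathrm{Leb}\{U\le a\}$, which is log-concave by the Brunn–Minkowski inequality. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation [13, Lemma 5.5]. If $U_*$ is the median of $U$, it follows that
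$$\pi(|U-U_*|\le a)\le C(a+1)/\sqrt d .$$

Start the process from $\rho$ conditioned on $\{U\le U_*\}$, an event of probability $1/2$. By (4) and Chebyshev's inequality,
$$\mathbb P\{U(x_t)>U_*\}\le C\,\frac{a+1}{\sqrt d}+C\,\frac{1+n\delta}{a^2}.$$
Take $a$ to be a small multiple of $\sqrt d$. The right side is then at most $1/4$ when $d\ge d_0$ and $n\delta\le cd$. Since $\pi(U>U_*)=1/2$, the claim follows. ∎

## B Diffusivity and weak convergence

### B.1 Proof of Theorem 4(a)

We add three further correctors, chosen to make $M^-$ negligible.

Let $f_4=c_1\eta^2+c_2d\,\eta^4$. Both $f_4$ and $D\eta$ are even, so $e(f_4)=0$ and
$$\beta(f_4)=(2c_1+4c_2d\,\eta^2)\,\frac{\theta-\eta^2r/w}w .$$
Take $c_1=-\rho(\mathcal G\ell)/4$ and $c_2=\rho(\Gamma)\rho(w)/(4d)$. Since $\eta^2=\theta s^2/w$, this gives $\beta(I)+\beta(f_4)=O(\epsilon^3)$.

With $P(s)=|s|^3$, set
$$f_5=-\tfrac13(P-\bar P)B,\qquad f_6=\frac{\hat P\,\mathcal XB}{3\sqrt q}.$$
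By (6), $\beta(f_5)=-|s|B+O(\epsilon^3)$ and $\beta(f_6)=O(\epsilon^3)$. The terms in $(P-\bar P)\mathcal XB$ cancel in $e(f_5+f_6)$, leaving
$$e(f_5+f_6)=-\frac{|s|^3(\mathcal X\ell)^2}{4\sqrt q}+\eta^2D_2f_5+\eta D_1f_6 .\tag{8}$$
The last two terms are finite sums of the form $\epsilon^3\sum_iP_i(s)A_i$. Here $A_i\in\mathcal A$, and the $P_i$ are fixed even continuous functions of polynomial growth.

By (7), the function $\tilde f=f+f_4+f_5+f_6$ therefore satisfies
$$\tilde f=I+O(\epsilon^2),\qquad\tilde e:=e(\tilde f)=O(\epsilon^3),\qquad\tilde\beta:=\beta(\tilde f)=-2s_+B+O(\epsilon^3).\tag{9}$$
In particular, $\|M_t^-\|\le C\sqrt n\,\epsilon^3$.

The functions $b$ and $m$ change sign with $u$. They are thus centred, and are $O(\sqrt d)$ by Lemma 5. This gives $\kappa_d\le C\epsilon^4$. With Lemma 6, it also gives
$$2sB=s_0(6b-m)\,\rho(w)^{-3/2}+O(\epsilon^3).$$
Under $\rho_+$ we have $\mathbb Es_0^2=2$, and the law of $(x,u)$ is reweighted by $\sqrt w/\rho(\sqrt w)=1+O(\epsilon)$. Hence
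$$\rho_+(\tilde\beta^2)^{1/2}=\sqrt{\kappa_d}+O(\epsilon^3).$$
Proposition 1 now proves the claim with error $C(\epsilon^2+\sqrt n\,\epsilon^3+n\epsilon^4)$. The middle term is at most the sum of the other two. ∎

### B.2 An averaging lemma

Work in the setting of Theorem 4(b). Fix $\tau>0$ and let $t=t_d(\tau)\asymp\epsilon^{-3}$. Say that $F$ *self-averages* if
$$\mathrm{Var}\Big(\frac1t\int_0^tF(z_{t'})\,\mathrm dt'\Big)\to0\qquad\text{as }d\to\infty.$$
This property is preserved by linear combinations with bounded coefficients, and by adding terms that tend to zero in $L^2(\rho)$. Proposition 1 gives the criterion:
$$\text{if (A2) holds with }f=O(1)\text{ and }\beta=O(\epsilon),\text{ then }e\text{ self-averages.}\tag{10}$$
Indeed, in that case $\|\int_0^te\,\mathrm dt'\|\le C(1+\epsilon\sqrt n)=o(t)$.

For a polynomial $\chi$, put
$$N_\chi=\frac{\langle g,\chi(H)u\rangle}{\sqrt{\mathrm{tr}\,H}},\qquad N=\frac b{\sqrt{\mathrm{tr}\,H}} .$$
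Adding a constant to $\chi$ does not change $N_\chi$. The function $\epsilon N_\chi$ is a centred element of $\mathcal A$. So $N_\chi$ and $\mathcal XN_\chi$ are $O(1)$, and their images under $\mathcal G$ and $\mathcal Y$ are $O(\epsilon^{-1})$.

**Lemma 7.** *For every even continuous $P$ of polynomial growth, $P(s)$ and $P(s)N^2$ self-average. So does $s^3N^2$.*

*Proof.* For the last claim, apply (10) with $f=0$, $\beta=-s^2N^2/\sqrt q$ and $e=s^3N^2$.

For $j\in\{0,2\}$, take $f=\hat P(s)N^j/\sqrt q$. By (6), $\beta(f)=O(\epsilon)$ and $e(f)=(P-\bar P)N^j+O(\epsilon)$. It remains to show that $N^2$ self-averages.

Let $\nu$ be the limiting spectral law, reweighted by its variable $a$ and normalized. Let $\mathcal H$ be the space of centred functions in $L^2(\nu)$. Define the bounded self-adjoint operator
$$J\chi=a\chi-\nu(a\chi)\qquad\text{on }\mathcal H.$$
Since $\mathcal X\theta=-4\theta b/w$, differentiation gives
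$$\mathcal X^2N_\chi=-4\theta\Big(N_{a\chi}-\frac{\langle g,\chi(H)g\rangle}w\,N\Big).$$
For a polynomial $\chi\in\mathcal H$, the ratio tends to $\nu(\chi)=0$ in every $L^j$. Thus $\mathcal X^2N_\chi=-4N_{J\chi}+o(1)$ in every $L^j$.

For polynomials $\chi,\zeta\in\mathcal H$, take $f=N_\chi\mathcal XN_\zeta-N_\zeta\mathcal XN_\chi$. Then $f=O(1)$, $\beta(f)=\mathcal Gf/w=O(\epsilon)$, and
$$e(f)=4(N_{J\chi}N_\zeta-N_\chi N_{J\zeta})+o(1).$$
For a polynomial tensor $\Xi=\sum_i\chi_i\otimes\zeta_i$, write $\mathcal N(\Xi)=\sum_iN_{\chi_i}N_{\zeta_i}$. Put $\mathcal J=J\otimes1-1\otimes J$. By (10), $\mathcal N(\mathcal J\Xi)$ self-averages.

Given $x$, the $N_\chi$ are jointly Gaussian and centred. Their conditional covariances converge in every $L^j$ to the inner products of $\mathcal H$. Wick's formula therefore gives
$$\limsup_{d\to\infty}\mathrm{Var}\,\mathcal N(\Xi)\le2\|\Xi\|^2_{\mathcal H\otimes\mathcal H}.\tag{11}$$

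The operator $J$ has no eigenvalue. Indeed, an eigenfunction with eigenvalue $a_0$ would be proportional to $1/(a-a_0)$. If $a_0\in[a_-,a_+]$, this function is not square integrable. Otherwise it has constant sign, so it is not centred.

A nonzero element of $\ker\mathcal J$ would be a Hilbert–Schmidt operator $\Xi$ commuting with $J$. Some finite-dimensional eigenspace of $\Xi^*\Xi$ would then be invariant under $J$, which is impossible. So the self-adjoint operator $\mathcal J$ has dense range.

Finally, $N^2=\mathcal N(\chi_0\otimes\chi_0)$ with $\chi_0=a-\nu(a)$. Polynomial tensors are dense, so $\chi_0\otimes\chi_0$ can be approximated arbitrarily well by $\mathcal J\Xi$ with $\Xi$ polynomial. By (11) and stationarity, $N^2$ self-averages. ∎

### B.3 Proof of Theorem 4(b)

Apply (1) to $\tilde f$. By (9), both $\tilde f-I$ and $M_t^-$ tend to zero in $L^2$.

For a Gaussian target, $\mathcal X\ell=6b/w$. In (8), replace the coefficients belonging to $\mathcal A$ by their means. This shows that $\epsilon^{-3}\tilde e$ is, up to $O(\epsilon)$, a linear combination with bounded coefficients of the functions in Lemma 7. Since $t\epsilon^3$ is bounded and $\rho(\tilde e)=0$,
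$$\int_0^t\tilde e(z_{t'})\,\mathrm dt'\to0\quad\text{in }L^2 .$$

The martingale $M^+$ has continuous predictable quadratic variation $\int_0^ty_+\tilde\beta^2\,\mathrm dt'$. By (9),
$$y_+\tilde\beta^2=c_d\,\epsilon^3(|s|^3+s^3)N^2+O(\epsilon^4),$$
where $c_d$ is deterministic and bounded. By Lemma 7, the quadratic variation has variance tending to zero. Its mean is $\tau d^2\kappa_d+o(1)$.

Since $\mathbb E(b^2\mid x)=|Hg|^2-r^2/w$ and $g\sim\mathcal N(0,H)$,
$$d^2\kappa_d=\frac{72\,d^2\rho(b^2)}{(\mathrm{tr}\,H)^3}\ \longrightarrow\ \frac{72(\mu_3-\mu_2^2/\mu_1)}{\mu_1^3}=\kappa .$$
The expected sum of the fourth powers of the jumps of $M^+$ is $n\rho_+(\tilde\beta^4)=O(d^{-2})$. So the largest jump tends to zero in $L^2$.

We now use the martingale central limit theorem [10, Theorem 7.1.4]. It gives convergence to Brownian motion for martingales whose continuous predictable quadratic variations converge in probability to $\kappa\tau$, and whose largest jumps vanish in $L^2$. Hence $M^+_{t_d(\cdot)}$ converges to a Brownian motion with variance parameter $\kappa$. Its second moments converge by the computation above, and all other terms in (1) vanish in $L^2$. ∎
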